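# Stable Mappings for Joint Marginal Probabilities of Primal and Dual Normal Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molkaraie (2022) related the marginal of one variable of a normal factor graph to the corresponding marginal of the dual graph by a local Fourier transform. Applied to $k$ variables at once, this transform amplifies estimation errors exponentially in $k$. We construct a local linear mapping that returns the probability of every product event of $k$ variables to accuracy $\varepsilon$, and that amplifies errors only by $\exp(O(k^{1/3}\ln^{2/3}(1/\varepsilon)))$. It applies to every graph and every finite abelian alphabet, and covers the ferromagnetic Ising, Potts, and clock models. For alphabets with at least three letters, we prove that no local procedure improves the order of the exponent, even for pairwise models. For the vertex variables of the Ising model, a quasi-polynomial number of dual samples suffices. Over general normal factor graphs, we also determine the leading constant in the exponent.

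## 1. Introduction

A graphical model can be easier to simulate after its factors are replaced by their Fourier transforms. For normal factor graphs (NFGs), this operation produces the dual NFG (Forney, 2001; Al-Bashabsheh and Mao, 2011). To use it for inference, one must translate what is measured in the dual domain into probabilities of the original model.

Molkaraie (2022, Propositions 1 and 2) gave such a translation for one edge or one vertex. After division by the respective local factors, the primal and dual marginals form a discrete Fourier transform (DFT) pair. The mapping is *local*: it needs the factor attached to the variable and no other information about the model.

Related identities for products of observables follow from Poisson summation and are classical; see Dubédat (2011). Van Engelenburg and Lis (2023) derived a duality for covariances, and Khodabandeh and Molkaraie (2026) recovered the primal covariance matrix of a Gaussian model from the dual one. For Ising and Potts models, cluster couplings convert a dual sample into a primal sample (Grimmett and Janson, 2009; Huijben et al., 2021; Hansen et al., 2026). These couplings use the entire graph and the special form of the Potts factors.

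We study local mappings for the joint marginal of $k$ variables with general factors. The DFT identity extends to $k$ variables immediately, but it then needs exponentially many dual samples. Writing $\ell=\ln(1/\varepsilon)$, we prove the following.

- An explicit local mapping recovers all product events to accuracy $\varepsilon$, with coefficients of size $\exp(O((k\ell^2)^{1/3}))$ (Theorem 2). Its cost is subexponential in $k$ whenever $\varepsilon=e^{-o(k)}$.
- For the vertex variables of a ferromagnetic Ising model, $\exp(O(\ln^2(k/\varepsilon)))$ dual samples suffice (Theorem 3).
- For three or more letters, $\exp(\Omega((k\ell^2)^{1/3}))$ samples are necessary, already for pairwise models (Theorem 4).
- Over general NFGs, the logarithm of the optimal sample size is asymptotic to $c_*(k\ell^2/I)^{1/3}$. Here $c_*$ is universal and $I$ is an explicit function of the local factor (Theorem 6).

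The order $(k\ell^2)^{1/3}$ is known from population recovery under bit-flip noise (De et al., 2017; Polyanskiy et al., 2017). From that work we take the idea of continuing a generating function from a short arc to the origin, and of obtaining lower bounds from analytic functions that are small on that arc. Those results do not apply here, because the map between the two marginals is not a noisy channel. Its matrix has negative or complex entries, and most probability mass functions (PMFs) have no dual PMF at all.

Section 2 describes the models, and Section 3 constructs the mapping. Sections 4 and 5 treat binary and non-binary pairwise models. Section 6 states the exact exponent, which is proved in Appendices A and B.

## 2. The Primal and the Dual Models

Let $\mathcal A$ be a finite abelian group of order $q\ge2$, with characters $\chi(\cdot,z)$, $z\in\mathcal A$, indexed so that $\chi(y,z)=\chi(z,y)$. For $\mathbb Z/q\mathbb Z$, take $\chi(y,z)=e^{-2\pi \mathrm i yz/q}$. The DFT is $\tilde f(z)=\sum_y f(y)\chi(y,z)$, applied coordinatewise on powers of $\mathcal A$. We write $\delta$ for the indicator of $0$.

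Let $\mathcal C$ be a subgroup of $\mathcal A^n$, with annihilator $\mathcal C^\perp$. The primal and dual PMFs are proportional to

$$
1_{\mathcal C}(y)\,f(y_{k+1},\dots,y_n)\prod_{i=1}^k\psi_i(y_i)
\quad\text{and}\quad
1_{\mathcal C^\perp}(z)\,\tilde f(z_{k+1},\dots,z_n)\prod_{i=1}^k\tilde\psi_i(z_i).
$$

The first $k$ variables are the *selected* ones, and $f\not\equiv0$ collects all other factors. We assume $f\ge0$ and $\tilde f\ge0$, so that both PMFs exist. The selected factors are normalized and strictly positive in both domains:

$$
\psi_i(0)=1,\qquad \psi_i\ge\gamma,\qquad \tilde\psi_i\ge\gamma
$$

for some $\gamma>0$. Then $\psi_i$ is even and $\nu_i=\tilde\psi_i/q$ is a PMF. For $y\neq0$, inversion gives

$$
\psi_i(y)=\sum_z\big(\nu_i(z)-\gamma/q\big)\overline{\chi(y,z)}\le1-\gamma .
$$

Let $\pi_{\mathrm p}$ and $\pi_{\mathrm d}$ be the joint marginals of the selected variables $Y=(Y_1,\dots,Y_k)$ and $Z=(Z_1,\dots,Z_k)$. The corresponding expectations are $\mathrm E_{\mathrm p}$ and $\mathrm E_{\mathrm d}$.

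### 2.1 Examples from Statistical Physics

A *pairwise model*, as in Molkaraie (2022), is defined on a graph with oriented incidence matrix $\mathbf M$. It has $\mathcal C=\{(x,\mathbf Mx)\}$ and one factor for each vertex and each edge. Any $k$ vertices or edges may be selected. The dual constraint is $\tilde x=-\mathbf M^{\mathsf T}\tilde y$, which agrees with that paper after negating the dual vertex variables.

With the inverse temperature absorbed into $J>0$, the Ising, Potts, and clock factors are proportional to $e^{2J\delta(y)}$, $e^{J\delta(y)}$, and $e^{J\cos(2\pi y/q)}$. All three are strictly positive in both domains.

## 3. Joint Marginal Probabilities and Their Mappings

For $g:\mathcal A\to\mathbb C$, define the local operator

$$
T_ig=\widetilde{\psi_ig}\,/\,\tilde\psi_i .
$$

It satisfies $T_i1=1$ and has supremum norm at most $q/\gamma$. It sends real even functions to real functions, and real odd functions to purely imaginary functions.

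**Proposition 1.** *For all functions $g_1,\dots,g_k$,*

$$
\mathrm E_{\mathrm p}\prod_i g_i(Y_i)=\mathrm E_{\mathrm d}\prod_i (T_ig_i)(Z_i). \tag{1}
$$

*Proof.* Poisson summation states that $\sum_{\mathcal C}h=|\mathcal C|q^{-n}\sum_{\mathcal C^\perp}\tilde h$. Apply it to $f\prod_i\psi_ig_i$ and to $f\prod_i\psi_i$, and divide. ∎

Indicators of single letters give

$$
\pi_{\mathrm p}(a)=\mathrm E_{\mathrm d}\prod_i\frac{\psi_i(a_i)\chi(a_i,Z_i)}{\tilde\psi_i(Z_i)} . \tag{2}
$$

For $k=1$, this is Molkaraie's mapping. Let $|a|$ be the number of nonzero entries of $a$. Taking absolute values in (2) yields

$$
\pi_{\mathrm p}(a)\le\pi_{\mathrm p}(0)\prod_i\psi_i(a_i)\le e^{-\gamma|a|}. \tag{3}
$$

The mapping (2) is unstable. Suppose that all $\psi_i=\psi$ and that the rest of the model forces $Y=0$, so that $Z\sim\nu^{\otimes k}$. For $a=0$, the square root of the product in (2) has mean $\rho^k$, where $\rho=\sum_z\sqrt{\nu(z)/q}<1$. By subadditivity of the square root and Markov's inequality, the average of $N$ samples of the product exceeds $1/2$ with probability at most $\sqrt{2N}\rho^k$. Its true mean is $1$, so exponentially many samples are needed.

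Our main result replaces (2) by a mapping with much smaller coefficients. From now on, $0<\varepsilon\le1/2$ and $\ell=\ln(1/\varepsilon)$. In this section, constants $C$ depend only on $q$ and $\gamma$.

**Theorem 2.** *Let $B=B_1\times\dots\times B_k$ with $B_i\subseteq\mathcal A$. There is an explicit function $\Phi_B:\mathcal A^k\to\mathbb R$, depending only on $B$, $\varepsilon$, and $\psi_1,\dots,\psi_k$, such that in every model*

$$
\Big|\pi_{\mathrm p}(B)-\sum_z\Phi_B(z)\pi_{\mathrm d}(z)\Big|\le\varepsilon,
\qquad
\max_z|\Phi_B(z)|\le\exp\!\big(C(k\ell^2)^{1/3}\big).
$$

*Proof.* If $\ell\ge k$, use the real part of $\prod_iT_i1_{B_i}$, which is bounded by $(q/\gamma)^k$. Otherwise put

$$
\theta=(\ell/k)^{1/3}<1,\qquad L=k\theta^2=\ell/\theta=(k\ell^2)^{1/3}.
$$

*Step 1: reduction to low frequencies.* Let $W$ count the indices with $Y_i\notin B_i$. The polynomial $\mathrm E_{\mathrm p}w^W$ is bounded by $1$ on the unit disc and equals $\pi_{\mathrm p}(B)$ at $w=0$. Following Carleman's classical construction, define

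$$
K(w)=\exp\Big(-2\ell+L\int_{-\theta}^{\theta}\frac{e^{\mathrm it}+w}{e^{\mathrm it}-w}\,dt\Big).
$$

This function is analytic in the disc, is bounded by $e^{2\pi L}$, and has $K(0)=1$. Its boundary modulus is $\varepsilon^2$ outside the arc $|t|\le\theta$. The mean value property gives

$$
\Big|\pi_{\mathrm p}(B)-\frac1{2\pi}\int_{-\theta}^{\theta}K(e^{\mathrm i\alpha})\,\mathrm E_{\mathrm p}e^{\mathrm i\alpha W}\,d\alpha\Big|\le\varepsilon^2. \tag{4}
$$

*Step 2: observables with small dual images.* Write $1-1_{B_i}=u_i+v_i$, with $u_i$ even and $v_i$ odd. Set

$$
X(\alpha,\zeta;z)=\prod_iT_i\big(e^{\mathrm i\alpha u_i+\zeta v_i}\big)(z_i).
$$

By (1), its dual expectation is

$$
G(\alpha,\zeta)=\mathrm E_{\mathrm p}\exp\Big(\mathrm i\alpha\sum_iu_i(Y_i)+\zeta\sum_iv_i(Y_i)\Big).
$$

The quantity needed in (4) is $G(\alpha,\mathrm i\alpha)$.

For real $\alpha,\zeta\in[-5,5]$, each factor of $X$ equals $1+\mathrm i\alpha T_iu_i+\zeta T_iv_i+O(\alpha^2+\zeta^2)$. Both linear terms are purely imaginary. Hence

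$$
|X(\alpha,\zeta;z)|\le e^{Ck(\alpha^2+\zeta^2)} . \tag{5}
$$

This pointwise bound need not hold for imaginary $\zeta$. However, $\pi_{\mathrm p}$ and $\pi_{\mathrm d}$ are both PMFs. So for real $\alpha$ and complex $|\zeta|\le5\theta$,

$$
|G(\alpha,\zeta)|\le G(0,\operatorname{Re}\zeta)=\mathrm E_{\mathrm d}X(0,\operatorname{Re}\zeta;Z)\le e^{CL}. \tag{6}
$$

*Step 3: interpolation.* Let $p_0,\dots,p_m$ be the Lagrange basis polynomials for the real nodes $\zeta_j=j\theta/m$. For $|\alpha|\le\theta$,

$$
\sum_j|p_j(\mathrm i\alpha)|\le\sum_j\frac{(2m)^m}{j!\,(m-j)!}\le(4e)^m. \tag{7}
$$

Each node is within $2\theta$ of $\mathrm i\alpha$ and at distance at least $4\theta$ from the circle $|\zeta|=5\theta$. Hermite's remainder formula on that circle and (6) give

$$
\Big|G(\alpha,\mathrm i\alpha)-\sum_jp_j(\mathrm i\alpha)G(\alpha,\zeta_j)\Big|\le2^{-m}e^{CL}.
$$

Since $L\ge\ell\ge\ln2$, some $m=O(L)$ makes this at most $\varepsilon^2e^{-2\pi L}$. Define

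$$
\Phi_B(z)=\operatorname{Re}\frac1{2\pi}\int_{-\theta}^{\theta}K(e^{\mathrm i\alpha})\sum_{j=0}^mp_j(\mathrm i\alpha)X(\alpha,\zeta_j;z)\,d\alpha .
$$

By (4), its bias is at most $2\varepsilon^2\le\varepsilon$. By (5) and (7), it is bounded by $e^{CL}$. ∎

**Remark 1.** The mapping accepts any approximation of $\pi_{\mathrm d}$, however it was obtained. An error $\eta$ in total variation adds at most $2\eta\exp(C(k\ell^2)^{1/3})$. Our assumptions are symmetric up to normalization, so the theorem also holds from the primal domain to the dual domain.

**Remark 2.** A *local estimator* is any function of $N$ independent samples of $Z$, of $\varepsilon$, and of the selected factors. For a class of models with given selected factors, let $N(k,\varepsilon)$ be the least $N$ for which some local estimator achieves

$$
\max_a|\hat\pi(a)-\pi_{\mathrm p}(a)|\le\varepsilon
$$

with probability at least $3/4$ in every model of the class. Theorem 2 with $\varepsilon/2$, Hoeffding's inequality, and a union bound give

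$$
\ln N(k,\varepsilon)\le C(k\ell^2)^{1/3}\qquad(\ell\le k). \tag{8}
$$

The same sample size handles all product events simultaneously, since there are at most $2^{qk}$ of them.

In the rest of the paper, all selected factors equal a fixed $\psi$, and constants $c,C>0$ may depend on $\psi$.

## 4. Details of the Mapping for Binary Models

For $q=2$, our pairwise models are the ferromagnetic Ising models in nonnegative fields. Their vertex marginals can be mapped at much lower cost than (8). We use the truncated logarithm of Barvinok (2016), which Liu et al. (2019) applied to the Ising partition function.

**Theorem 3.** *For pairwise models with $q=2$ in which the selected variables are vertices,*

$$
\ln N(k,\varepsilon)\le C\ln^2(k/\varepsilon).
$$

*Proof.* Write $\psi=(1,x)$ with $0<x<1$. For $S\subseteq\{1,\dots,k\}$, let $F_S(w)=\mathrm E_{\mathrm p}\prod_{i\in S}w^{Y_i}$.

The theorem of Lee and Yang (1952) states that a ferromagnetic Ising partition function is nonzero if, at every vertex, the weight of $1$ relative to $0$ has modulus less than one. Hence $F_S$ has no zero in $|w|<1/x$. Zero fields and infinite parameters are covered by Hurwitz's theorem, because $F_S(1)=1$.

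The operator $T$ sends $y\mapsto x^{1-2y}$ to $z\mapsto(-1)^z$. Therefore (1) gives

$$
P_S(\xi):=\mathrm E_{\mathrm d}\prod_{i\in S}\big(1+\xi(-1)^{Z_i}\big)
=(1+x\xi)^{|S|}F_S\Big(\frac{1+\xi/x}{1+x\xi}\Big).
$$

This polynomial has degree at most $k$, equals $1$ at the origin, and has no zero in the open unit disc. So $\ln P_S(\xi)=\sum_{j\ge1}c_j\xi^j$ with $|c_j|\le k/j$. At $\xi=-x$ we obtain

$$
\ln\pi_{\mathrm p}(Y_S=0)=-|S|\ln(1-x^2)+\sum_{j\ge1}c_j(-x)^j. \tag{9}
$$

Let $\hat P_S$ be the empirical version of $P_S$ from $Ck/\eta^2$ samples. By Hoeffding's inequality, with probability at least $3/4$ its $j$th coefficient has error at most $k^j\eta$, for all $j$ and $S$.

On $|\xi|\le1/(4k)$, both polynomials are within $1/2$ of $1$, and their logarithms then differ by at most $\eta$. By Cauchy's estimate, the empirical $c_j$ has error at most $(4k)^j\eta$. Truncating (9) after $m$ terms gives total error at most

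$$
kx^m/(1-x)+m(4k)^m\eta .
$$

Suitable $m=O(\ln(k/\varepsilon))$ and $\ln(1/\eta)=O(\ln^2(k/\varepsilon))$ thus determine every $\pi_{\mathrm p}(Y_S=0)$ to accuracy $\varepsilon^{1+1/\gamma}$.

If $|a|>\ell/\gamma$, estimate $\pi_{\mathrm p}(a)$ by zero, as (3) permits. Otherwise, inclusion–exclusion expresses $\pi_{\mathrm p}(a)$ through $2^{|a|}\le\varepsilon^{-1/\gamma}$ of the estimated probabilities. ∎

## 5. Details of the Mapping for Non-binary Models

With three or more letters, (8) cannot be improved.

**Theorem 4.** *Let $q\ge3$. There is $c>0$ such that, for $1/c\le\ell\le ck$,*

$$
\ln N(k,\varepsilon)\ge c(k\ell^2)^{1/3}.
$$

*This holds for the class of pairwise models whose unselected factors all have the Potts form $e^{J\delta(y)}$, $J\ge0$. The selected variables may be all vertices or all edges.*

We first record the inverse mapping. With $\lambda_y(z)=\overline{\chi(y,z)}/\psi(y)$, Fourier inversion gives $(T^{-1}h)(y)=\mathrm E_\nu[h\lambda_y]$. For a signed measure $\mu$ on $\mathcal A^k$, put

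$$
\mathcal D\mu(z)=\sum_y\mu(y)\prod_i\lambda_{y_i}(z_i).
$$

By (1), $\mathcal D\pi_{\mathrm p}$ is the density of $\pi_{\mathrm d}$ with respect to $\nu^{\otimes k}$. For a PMF $p$ on $\mathcal A\setminus\{0\}$, define

$$
b_p=\sum_yp(y)\lambda_y-1,\qquad \pi_t=\big((1-t)\delta+tp\big)^{\otimes k}.
$$

Then $\mathrm E_\nu b_p=0$ and $\mathcal D\pi_t(z)=\prod_i(1+tb_p(z_i))$. If $p$ is even, then $b_p$ is real and even.

The next lemma realizes mixtures of the $\pi_t$ by pairwise models. The use of a critical mean-field Potts model as a switch is due to Goldberg and Jerrum (2012).

We need the following theorem of Ellis and Wang (1990). Let $q\ge3$, and put

$$
\beta_{\mathrm c}=\frac{2(q-1)}{q-2}\ln(q-1),\qquad \varsigma=\frac{q-2}{q-1}.
$$

Consider the Potts model on the complete graph with $n'$ vertices and coupling $\beta_{\mathrm c}/n'$. As $n'\to\infty$, the law of its empirical distribution converges weakly to a law with exactly $q+1$ atoms. These are the uniform PMF $\mathbf u$ and the ordered states $(1-\varsigma)\mathbf u+\varsigma1_{\{a\}}$, $a\in\mathcal A$.

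**Lemma 5.** *Let $q\ge3$, $\Psi=\sum_{y\ne0}\psi(y)$, and $p(y)=\psi(y)/\Psi$ for $y\neq0$. Every finite mixture of PMFs $\pi_t$ with $0\le t\le\Psi/(1+\Psi)$ is a limit of primal marginals of models in the class of Theorem 4.*

*Proof.* For $t=\Psi/(e^h+\Psi)$, we have $\pi_t(y)\propto\prod_i\psi(y_i)e^{h\delta(y_i)}$. By continuity, it suffices to treat positive mixture weights and finite values $0\le h_0<\dots<h_R$.

Join vertices $1,\dots,k$ to a vertex $o$, and let the field at $o$ tend to infinity, so that its value is $0$. Place $\psi$ on vertex $i$ and $e^{h_0\delta}$ on edge $(i,o)$, or conversely if edges are selected.

Add $R$ cliques, each with $n'$ vertices, and use the following parameters:

- inside clique $r$, coupling $\beta_{\mathrm c}/n'+2a_r/n'^2$ and field $H/n'$;
- between all vertices of consecutive cliques, coupling $J/n'^2$;
- between clique $r$ and each vertex $i\le k$, coupling $(h_r-h_{r-1})/(\varsigma n')$.

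For $H,J\ge0$ and arbitrary real $a_r$, all parameters are nonnegative when $n'$ is large. Let $\mathbf m_r$ be the empirical distribution of clique $r$. Relative to independent critical cliques, the added log-weight is, up to a constant,

$$
\sum_r\Big(a_r\|\mathbf m_r\|_2^2+H\mathbf m_r(0)+\frac{h_r-h_{r-1}}{\varsigma}\sum_i\mathbf m_r(y_i)\Big)+J\sum_{r\ge2}\langle\mathbf m_{r-1},\mathbf m_r\rangle .
$$

This is bounded and continuous, so we may let $n'\to\infty$ by the Ellis–Wang theorem.

The parameter $a_r$ changes the weight of all ordered states, relative to $\mathbf u$, by the same arbitrary positive factor. Let $H\to\infty$, adjusting $a_r$ to keep fixed the relative weight of the state ordered at $0$. The other ordered states are suppressed by $e^{-\varsigma H}$ and disappear.

We are left with $\mathbf m_r=\mathbf u+\xi_r\varsigma(\delta-\mathbf u)$, where $\xi_r\in\{0,1\}$. The joint weight is

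$$
\prod_i\psi(y_i)\,\exp\Big(\sum_rc_r\xi_r-J'\sum_{r\ge2}\xi_r(1-\xi_{r-1})+\Big(h_0+\sum_r(h_r-h_{r-1})\xi_r\Big)\sum_i\delta(y_i)\Big),
$$

where $J'=J\varsigma^2(1-1/q)$ and the $c_r$ can be chosen freely.

Finally, let $J\to\infty$ with the $c_r$ fixed. Only the sequences with $j$ ones followed by zeros survive, for $0\le j\le R$. The $j$th sequence produces the field $h_j$. The $c_r$ give these $R+1$ sequences any prescribed positive probabilities. ∎

*Proof of Theorem 4.* We use moment matching, as in Wu and Yang (2016). Put $M=c_1k^{2/3}\ell^{1/3}$ and $d=\lfloor\sqrt{M\ell}/8\rfloor$, with $c_1$ small. For small enough $c$, we have $M\ge4\ell$ and $\varepsilon<1/36$.

No polynomial $P$ of degree at most $d$ is within $2\varepsilon$ of $e^{-x}$ on $[0,M]$. Such a polynomial would satisfy $|P|\le3\varepsilon$ on $[\ell,M]$, and Chebyshev's growth bound would give

$$
\tfrac12\le P(0)\le3\varepsilon\Big(\frac{\sqrt M+\sqrt\ell}{\sqrt M-\sqrt\ell}\Big)^d\le3\varepsilon e^{4d\sqrt{\ell/M}}\le3\sqrt\varepsilon<\tfrac12 .
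$$

By duality for best approximation, there are finitely supported PMFs $m_+$ and $m_-$ on $[0,M]$ with equal moments up to order $d$ and with $\int e^{-x}\,d(m_+-m_-)>4\varepsilon$.

Take $p$ as in Lemma 5 and $t(x)=1-e^{-x/k}$, so that $\pi_{t(x)}(0)=e^{-x}$. The two mixtures $\int\pi_{t(x)}\,dm_\pm$ differ at $0$ by more than $4\varepsilon$.

The map $x\mapsto\mathcal D\pi_{t(x)}$ is entire, with values in $L^2(\nu^{\otimes k})$. For complex $|x|\le2M$, its norm is

$$
\big(1+|t(x)|^2\,\mathrm E_\nu b_p^2\big)^{k/2}\le e^{CM^2/k}.
$$

On $[0,M]$, its Taylor remainder after degree $d$ therefore has norm at most $2^{-d}e^{CM^2/k}$. Because the moments agree, this also bounds the total variation distance between the two dual mixtures.

Now $M^2/k=c_1^2(k\ell^2)^{1/3}$, whereas $d\ge\frac18\sqrt{c_1}(k\ell^2)^{1/3}-1$. For small $c_1$, the distance is at most $2\exp(-c_2(k\ell^2)^{1/3})$ with $c_2>0$.

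By Lemma 5, there are two models in the class whose primal marginals differ at $0$ by more than $2\varepsilon$, and whose dual marginals are within twice this bound. A successful estimator distinguishes them with probability $3/4$. Hence $N$ times their dual distance is at least $1/2$, which proves the theorem. ∎

## 6. Extensions to General Normal Factor Graphs

When $\mathcal C$ and $f$ range over all models of Section 2, the leading constant can be determined. The factor $\psi$ enters through the single number

$$
I=\min_p\mathrm E_\nu|b_p|^2=\min_p\sum_{y,y'\ne0}p(y)p(y')\frac{\psi(y-y')}{\psi(y)\psi(y')}-1, \tag{10}
$$

where $p$ ranges over PMFs on $\mathcal A\setminus\{0\}$. We have $I>0$, because every $b_p$ has uniform average $-1$. For the Ising factor, $I=e^{4J}-1$. For the Potts factor, $I=(e^J-1)(e^J+q-1)/(q-1)$.

Call $(U,L)$ *feasible* if $L>0$, the function $U$ is analytic in $\operatorname{Re}s>0$, and $\ln|U(s)|\le-L(1-|s|^2)_+$ there. Define the universal constants

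$$
\kappa=\liminf_{x\to+\infty}\ \inf_{(U,L)\text{ feasible}}\frac{-x\ln|U(x)|}{L},\qquad c_*=(4/\kappa)^{2/3}.
$$

Poisson's inequality gives $\kappa\ge\frac1\pi\int_{-1}^1(1-y^2)\,dy=\frac4{3\pi}$.

For an upper bound, take $U(s)=s/(1+\sqrt{1+s^2})$ and write $|U(s)|=e^{-t}$ with $t>0$. Since $1/s=(U^{-1}-U)/2$, we have $1-|s|^2\le\tanh^2t\le0.583\,t$. Also $-x\ln U(x)\to1$. Thus $\kappa\le0.583$, and $3.6<c_*<4.5$.

**Theorem 6.** *Fix $q\ge2$ and $\psi$, and consider the class of all models. As $\ell\to\infty$ and $\ell/k\to0$,*

$$
\ln N(k,\varepsilon)=(c_*+o(1))\,\big(k\ell^2/I\big)^{1/3}.
$$

## 7. Conclusion

The local mapping between primal and dual marginals extends from one variable to product events of $k$ variables, at a cost of $\exp(O((k\ell^2)^{1/3}))$ dual samples. For vertex marginals of pairwise models, the order of this exponent is optimal when $q\ge3$, while the Ising model admits a quasi-polynomial bound.

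The lower bounds concern local estimators and do not restrict algorithms that read the whole graph. We have not determined the optimal cost for sets of Ising *edge* variables, or the leading constant within the pairwise class.

## Appendix A: The Upper Bound in Theorem 6

In both appendices, $p$ is an even minimizer of (10), which exists by convexity, and $b=b_p$. We fix a small $\eta>0$, on which constants may depend, and let $\eta\to0$ at the end. For a parameter $\theta$, put

$$
L=\frac{k\theta^2}{2I},\qquad s(w)=\frac2\theta\cdot\frac{1-w}{1+w}.
$$

The map $s$ sends the unit disc onto the right half-plane, with $s(0)=2/\theta$. If $\kappa' L\theta/2\sim\ell$ for a constant $\kappa'>0$, then

$$
2L\sim(4/\kappa')^{2/3}(k\ell^2/I)^{1/3},\qquad \theta\to0,\qquad k\theta^3=O(\ell),\qquad \ell+\ln k=o(L). \tag{11}
$$

In this appendix, choose $\theta$ so that $(\kappa-\eta)L\theta/2=\ln(2/\varepsilon)$.

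**A reproducing measure.** Let $V(w)=\exp(L(1-|s(w)|^2)_+)$. If a polynomial $F$ satisfies $|F|V\le1$ on the closed disc, then $(F\circ s^{-1},L)$ is feasible. So $|F(0)|\le\varepsilon/2$ once $\theta$ is small. By the Hahn–Banach and Riesz theorems, there is a complex measure $\omega$ on the closed disc, of total variation at most $\varepsilon/2$, such that

$$
F(0)=\int FV\,d\omega\quad\text{for every polynomial }F. \tag{12}
$$

**The local observables.** Let $u=T^{-1}b/I$. This function is real and even, with $u(0)=0$. For $y\neq0$, first-order optimality in (10) gives

$$
u(y)=\mathrm E_\nu[b(\lambda_y-1)]/I\ge1 .
$$

With $\{u\}$ denoting the fractional part, define

$$
g_w=(1-\{u\})\,w^{\lfloor u\rfloor}+\{u\}\,w^{\lfloor u\rfloor+1}.
$$

Then $g_0=\delta$, $g_w(0)=1$, and $|g_w|\le1$ on the disc. For $\zeta=1-w$, we have $g_w=1-\zeta u+O(|\zeta|^2)$.

Since $g_w$ is even, $\overline{Tg_w}=T\overline{g_w}$. Consequently

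$$
\Gamma_w:=T^{-1}|Tg_w|^2=2\operatorname{Re}g_w-1+T^{-1}|Tg_w-1|^2 .
$$

It follows that

$$
\Gamma_w(0)=1+|\zeta|^2/I+O(|\zeta|^3),\qquad
\Gamma_w(y)=1-2u(y)\operatorname{Re}\zeta+O(|\zeta|^2)\quad(y\ne0). \tag{13}
$$

**The estimator.** By (3), only configurations with $|a|\le\ell/\gamma$ need to be estimated. For such an $a$, let $r=1-C_1\theta^2$ and

$$
X_w(z)=\prod_{i:\,a_i\ne0}(T1_{\{a_i\}})(z_i)\prod_{i:\,a_i=0}(Tg_{rw})(z_i).
$$

By (1), $F(w)=\mathrm E_{\mathrm d}X_w$ is a polynomial bounded by $1$ on the disc, and $F(0)=\pi_{\mathrm p}(a)$.

Suppose $|w|\le1$ and $|s(w)|<1$. Then $\zeta=1-rw$ satisfies

$$
\operatorname{Re}\zeta\ge C_1\theta^2,\qquad |\zeta|\le\theta|s(w)|+C_1\theta^2\le2\theta .
$$

For large $C_1$ and small $\theta$, (13) gives $|\Gamma_{rw}(y)|\le1$ for $y\ne0$. Applying (1) again yields

$$
\mathrm E_{\mathrm d}|X_w|^2\le C^{|a|}\,\Gamma_{rw}(0)^k\le e^{2L|s(w)|^2+O(\ell)} .
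$$

Put $\Phi=\operatorname{Re}\int_{|s(w)|<1}X_wV\,d\omega$. Its bias is at most $\varepsilon/2$ by (12), because $V=1$ on the omitted set. By Minkowski's inequality, $\mathrm E_{\mathrm d}\Phi^2\le e^{2L+O(\ell)}$.

Take the median of $O(k)$ sample means of $\Phi$, each from $e^{2L+O(\ell)}$ samples. With probability at least $3/4$, this is within $\varepsilon$ for all $a$ simultaneously. Thus $\ln N\le(2+o(1))L$, and (11) gives the upper bound. ∎

## Appendix B: The Lower Bound in Theorem 6

Now choose $\theta$ so that $(\kappa+3\eta)L\theta/2=\ell$. Let $M=\lceil k\sqrt\theta\rceil=o(k)$ and $C_0=1+I+\max|b|$. All claims below hold for sufficiently large $\ell$ and sufficiently small $\ell/k$.

**Lemma 7.** *There is a real polynomial $D(w)=\sum_{j\le M}d_jw^j$ with the following properties.*

1. $|d_0|\ge e^{-(\kappa+2\eta)L\theta/2}$.
2. $|d_j|\le C\ell^3(j+1)^{-3}$.
3. *If $v\ge0$, $|w-1|^2\le Iv$, and $|w|^2\le1+C_0v$, then $(1+v)^{-k/2}|D(w)|\le e^{-(1-14\eta)L}$.*

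*Proof.* Choose a large $x_0$ and a feasible pair $(U,L_0)$, depending only on $\eta$, with

$$
-x_0\ln|U(x_0)|\le(\kappa+\eta/2)L_0 .
$$

Replacing the pair by $(U(s)\overline{U(\bar s)},2L_0)$, we may assume that $U$ is real on the real axis.

We use the canonical factorization of bounded analytic functions (Garnett, 1981, Chapter II). Up to a unimodular constant, $U$ is the product of a Blaschke product with zeros $s_j$, a factor $e^{-hs}$ with $h\ge0$, and a zero-free factor of log-modulus $-\int\operatorname{Re}(s-\mathrm it)^{-1}d\sigma(t)$, where $\sigma\ge0$.

Give the zero $s_j$ mass $2\operatorname{Re}s_j$, and regard $\sigma$ as mass on the imaginary axis. A unit of mass at $s'$ contributes to $-\ln|U(s)|$ an amount between

$$
\frac{\operatorname{Re}s}{(|s|+|s'|)^2}\quad\text{and}\quad\frac{\operatorname{Re}s}{|s-s'|^2}. \tag{14}
$$

For zeros, this follows from $x/(1+x)\le\ln(1+x)\le x$. Keep only the mass within distance $R=\sqrt{x_0}$ of the origin:

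$$
U_1(s)=\prod_{|s_j|\le R}\frac{s-s_j}{s+\bar s_j}\,\exp\Big(-\int_{[-R,R]}\frac{d\sigma(t)}{s-\mathrm it}\Big).
$$

By (14), for large $x_0$ the discarded factors contribute at most twice as much at a point $|s|\le1$ as they do at $x_0$. Hence

$$
\ln|U_1(s)|\le-L_0(1-\eta-|s|^2)_+\qquad(\operatorname{Re}s>0). \tag{15}
$$

Also by (14), the retained mass $m_0$ is at most $(\kappa+\eta)L_0$. The function $U_1$ is real on the positive axis and analytic for $|s|>R$, with $U_1(s)=1-m_0/s+O(|s|^{-2})$ at infinity.

Put

$$
m=\lceil L/L_0\rceil,\qquad Q=U_1\circ s,\qquad H(w)=(1-w)^6Q(w)^m,\qquad r=1-\eta\theta .
$$

Let $D$ be the Taylor polynomial of $H(rw)$ of degree $M$.

*Property 1* follows from $d_0=U_1(2/\theta)^m$ and the expansion at infinity.

*Property 2.* For $|w|\le r$ and $1\le j\le3$, Cauchy's estimate gives

$$
|Q^{(j)}(w)|\le C\theta\,|1-w|^{-j-1}.
$$

To see this when $|1-w|\ge6R\theta$, use $|Q-1|\le C\theta/|1-w|$ on the disc of radius $|1-w|/2$ about $w$. Otherwise, use $|Q|\le1$ on the disc of radius $\eta\theta$ about $w$.

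Since $m\theta=O(\ell)$ and $|Q(w)|\le1$, it follows that $|(Q^m)^{(j)}(w)|\le C\ell^3|1-w|^{-2j}$. By Leibniz's rule, $|H'''|\le C\ell^3$ on $|w|\le r$. Together with $|H|\le64$ on the unit disc, this gives the coefficient bound.

*Property 3.* First suppose $\varrho=\sqrt{Iv}/\theta\le2$. Then $|rw|\le1-\eta\theta/2$, so

$$
|D(w)-H(rw)|\le C\theta^{-1}e^{-M\eta\theta/2}\le e^{-L}.
$$

Moreover $|s(rw)|\le\varrho+2\eta$, so (15) gives $|H(rw)|\le e^{-L(1-13\eta-\varrho^2)}$. The claim follows because $(1+v)^{-k/2}=e^{-L\varrho^2+o(L)}$.

If $\varrho>2$, then $|D(w)|\le C\ell^3(1+C_0v)^{M/2}\le C\ell^3(1+v)^{k/4}$. The claim follows because $(1+v)^{-k/4}\le e^{-(2-o(1))L}$. ∎

**Two models.** Every PMF $\pi$ on $\mathcal A^k$ with $\mathcal D\pi\ge0$ is a primal marginal. Indeed, take $\mathcal C=\{(y,y)\}\subseteq\mathcal A^{2k}$ and $f=\pi/\psi^{\otimes k}$, for which $\tilde f(-z)=\mathcal D\pi(z)$. We construct two such PMFs.

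Let $\rho_j$ be the law obtained by choosing $j$ coordinates uniformly, filling them independently according to $p$, and setting the others to zero. Let $\pi_t^-(y)=(-1)^{|y|}\pi_t(y)$. For a small constant $t_0$, define

$$
\mu=\ell^{-4}\sum_jd_j\rho_j,\qquad
\pi^0\propto\sum_{0\le j\le t_0k}\frac{2\pi_{j/k}+\pi^-_{j/k}}{(j+1)^2}.
$$

The normalizing constant of $\pi^0$ lies in $[3,5]$. With $x_i=1+b(z_i)$, the images of $\pi_t$ and $\pi_t^-$ under $\mathcal D$ are $G_t^\pm=\prod_i(1-t\pm tx_i)$. Both are positive for $t\le t_0$.

Let $j\le M$ and $t=j/k$. Stirling's formula gives $\binom kjt^j(1-t)^{k-j}\ge c/(j+1)$. We claim that

$$
\rho_j\le C(j+1)\pi_t,\qquad |\mathcal D\rho_j|\le C(j+1)\max(1,G_t^+,G_t^-). \tag{16}
$$

The first inequality is immediate, as is the case $j=0$. For the second, note that $\binom kjt^j(1-t)^{k-j}\mathcal D\rho_j$ is the coefficient of $\xi^j$ in $\prod_i(1-t+t\xi x_i)$. On $|\xi|=1$, the logarithm of the squared modulus of this product is

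$$
\sum_i\ln\big((1-t)^2+2t(1-t)x_i\operatorname{Re}\xi+t^2x_i^2\big).
$$

If the maximum is at $\xi=\pm1$, the modulus is $G_t^\pm$. Otherwise the derivative in $\operatorname{Re}\xi$ vanishes, which forces $\sum_ix_i=O(kt)$. The sum then equals $-2kt+O(kt^2)\le0$. Cauchy's estimate proves (16).

By (16) and Property 2,

$$
|\mu|\le(C/\ell)\,\pi^0,\qquad |\mathcal D\mu|\le(C/\ell)\,\mathcal D\pi^0. \tag{17}
$$

Hence $\pi^0$ and $\pi^1\propto\pi^0+\mu$ are both primal marginals. The total mass of $\mu$ is $\ell^{-4}D(1)$, which has modulus at most $e^{-L/2}$ by Property 3. Property 1 then gives $|\pi^1(0)-\pi^0(0)|>2\varepsilon$.

**The distance between the duals.** The functions $\mathcal D\mu$ and $\mathcal D\pi^0$ depend only on the empirical distribution $\tau$ of $z$, which takes at most $(k+1)^q$ values. Let $\mu_{\mathrm d}(\tau)$ and $\pi^0_{\mathrm d}(\tau)$ be the corresponding dual masses. The chi-squared divergence $\Delta$ of $\pi^1_{\mathrm d}$ from $\pi^0_{\mathrm d}$ satisfies

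$$
\Delta\le2\sum_\tau\mu_{\mathrm d}(\tau)^2/\pi^0_{\mathrm d}(\tau).
$$

Suppose first that $\|\tau-\nu\|_1>c_3$, for a small constant $c_3$. By (17), the summand is at most $|\mu_{\mathrm d}(\tau)|\le C^M\nu^{\otimes k}(\tau)\le e^{-ck}$.

For the remaining $\tau$, put $\varphi(t)=\sum_z\tau(z)b(z)/(1+tb(z))$. If $c_3$ is small, then $\tau>0$ and $\varphi(t_0)<0$, since both hold at $\tau=\nu$. Take $t=0$ if $\varphi(0)\le0$, and otherwise let $t$ be a root of $\varphi$ in $(0,t_0)$.

Consider all $\xi:\mathcal A\to\mathbb C$ with $|\xi|^2=\tau/(\nu(1+tb))$. They satisfy

$$
\mathrm E_\nu[b|\xi|^2]=\varphi(t)\le0,\qquad \mathrm E_\nu|\xi|^2=1-t\varphi(t)=1. \tag{18}
$$

Since $G^+_{\lfloor kt\rfloor/k}\ge cG_t^+$, the standard lower bound on multinomial coefficients gives

$$
\pi^0_{\mathrm d}(\tau)\ge k^{-C}\prod_z|\xi(z)|^{-2k\tau(z)}.
$$

Put $\alpha=\mathrm E_\nu\xi$ and $w=1+\mathrm E_\nu[b\xi]/\alpha$. We may restrict to the dense set of phases for which $\alpha\ne0$. The generating polynomial of $\mu_{\mathrm d}$ is

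$$
\sum_{\tau'}\mu_{\mathrm d}(\tau')\prod_z\xi(z)^{k\tau'(z)}=\ell^{-4}\alpha^kD(w).
$$

Cauchy's estimate over the phases of $\xi$ therefore yields

$$
\mu_{\mathrm d}(\tau)^2/\pi^0_{\mathrm d}(\tau)\le k^C\sup_\xi|\alpha^kD(w)|^2 .
$$

Write $\xi=\alpha(1+g)$ and $v=\mathrm E_\nu|g|^2$, so that $\mathrm E_\nu g=0$. By (18), $|\alpha|^2=1/(1+v)$ and $2\operatorname{Re}(w-1)\le v\max|b|$. By Cauchy–Schwarz, $|w-1|^2=|\mathrm E_\nu[bg]|^2\le Iv$. Thus $|w|^2\le1+C_0v$, and Property 3 applies. We conclude that

$$
\Delta\le k^Ce^{-2(1-14\eta)L}.
$$

A successful estimator forces the two laws of $N$ dual samples to have total variation distance at least $1/2$. This requires $(1+\Delta)^N\ge2$. Hence $\ln N\ge(2-28\eta-o(1))L$, and (11) completes the proof of Theorem 6. ∎
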